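# How Many Keys Does Sparse Attention Need? Every Head Is $n^{o(1)}$-Sparse at Most Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention replaces the softmax over $n$ keys by the same softmax over a subset, called a mask. Existing guarantees for masks assume that a few keys carry most of the weight, or that the scores are bounded. We **determine how large a mask must be to reproduce the attention output at most temperatures, with no assumption on the input or the query and key weights.**

- For every attention row, the log-temperatures at which $k$ keys cannot achieve error $\epsilon$ have total measure at most $(8+o(1))\log n\,\log(1/\epsilon)/\log^2 k$. The constant $8$ is optimal. The mask is a uniform sample from the top-$p$ set.
- At a random temperature, a window size $k(n)$ gives vanishing error on all inputs if and only if $\log k(n)/\sqrt{\log n}\to\infty$.
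- For i.i.d. entries with a smooth symmetric density on $[-1,1]$, $n^{o(1)}$ keys suffice for all weights, at every temperature, exactly when the dimension is $o(\log^2 n)$.
- If $G\ge2$ heads share one mask, the worst-case size at a random temperature jumps to $n^{1-\Theta(1/G)}$.

## 1 Introduction

Attention over $n$ tokens involves $n^2$ query–key pairs. A standard way to lower this cost is to give each query a small set of keys and run the usual softmax on that set [CGRS19, XTC+23, YGD+25]. The set should be large enough to preserve the output.

Deng, Song, Xiong and Yang [DSXY24] asked how its size must grow with $n$. They proposed that attention is naturally sparse: $n^C$ keys suffice for every $C>0$, while $o(\log n)$ keys do not. Their sufficiency argument assumes independent bounded entries and small weights. It controls the largest entry of the difference between two attention matrices, which does not control the output.

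Two examples show what can go wrong for the output.

- **Top-$k$ selection is biased.** Give half the keys score $1$ and value $1$, and the others score $0$ and value $0$. The exact output is $e/(1+e)$. Top-$k$ attention returns $1$ for every $k\le n/2$.
- **Sometimes every mask fails.** Give one key, a sink, score $\log(n-1)$ and value $1$. Give the others score $0$ and value $0$. The exact output is $1/2$. Any mask of at most $n/10$ keys returns either $0$ or at least $5/6$.

The second example is fragile. If its scores are multiplied by $1.01$ or by $0.99$, a single key suffices for large $n$. This suggests the following question.

> *Can attention resist every small mask over a whole range of temperatures?*

**Our Contributions.** We show that it cannot, and we find the mask size at which this becomes true.

- Outside a small set of temperatures, most of the weight of any row lies on keys of comparable weight. (Section 4)
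- Consequently, **every attention row is $n^C$-sparse outside a set of log-temperatures of measure $O(1/\log n)$**, for any fixed $C>0$ and fixed error. The result extends to deep networks. (Section 5)
- The bound on the exceptional set is sharp, including its leading constant. The threshold for stable approximation lies at $\exp(\Theta(\sqrt{\log n}))$, strictly between the two scales in [DSXY24]. (Section 6)
- For i.i.d. inputs, the norm of the query supplies the randomness in the temperature when $d=o(\log^2n)$. In larger dimension the conclusion fails, even with bounded weights. (Section 7)
- A mask shared by a fixed number of heads can be made polynomially smaller than $n$ at most temperatures. Already for two heads it cannot be made subpolynomial. (Section 8)

Sparse and exact attention are always compared at the same temperature. As in [DSXY24], we count the keys in the mask and do not charge for finding them.

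## 2 Related Work

**Sparse Attention.** The usual analysis of a mask bounds its error by the discarded weight. This motivates top-$p$ selection [LTY+25]. Tzachristas et al. [TDT+25] develop this analysis for top-$k$ and find that Gaussian scores of fixed variance require $k=\Theta(n)$. Joshi et al. [JDC+26] note that it cannot certify any small mask on a diffuse row. Our masks may discard nearly all of the weight. Discrepancy methods [KSH+25] also handle diffuse rows, and do so without seeing the query, but their size is exponential in a bound on the scores. Masks shared among heads are used in [YGD+25] and studied experimentally in [Cop27].

**Sampling with New Weights.** If the selected keys may be given new weights, Maurey's sampling argument [Pis81] shows that $O(\epsilon^{-2}\log 2d)$ keys always suffice. Recent estimators of this kind include [CSY+25, JDK+26, Li26]. We study the model of [DSXY24], where the softmax is unchanged and only the set can be chosen. Our lower bounds separate the two models.

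**Temperature and Entropy.** Critical temperature scales for attention are studied in [BCL+26, HK26]. Our proofs borrow from statistical mechanics. It is classical that convexity of the free energy gives concentration of the energy at most temperatures; see for example [GG98]. Štefankovič, Vempala and Vigoda [SVV09] use this convexity to obtain cooling schedules of roughly square-root-logarithmic length. The formula for Rényi entropy in Lemma B.1 is the integral form of an identity of Baez [Bae11]. The $1/G$ loss in Section 8 parallels the dissipation bound of Salamon and Berry [SB83]. To our knowledge, the resulting bounds on masks are new.

## 3 Preliminary

Logarithms are natural, and $L:=\log n$. For $E\subseteq\mathbb R$, $|E|$ is its Lebesgue measure.

**Assumption.** We normalize the values so that $V\in[-1,1]^{n\times d}$. Otherwise all errors are multiplied by $\|V\|_\infty$. Except in Section 7, the scores are arbitrary.

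**Attention Computation.** Let $X\in\mathbb R^{n\times d}$ and $W:=W_QW_K^\top/\sqrt d$. Row $i$ has scores $s_j=X_i^\top WX_j$. Our bounds are stated for one row and can be averaged over rows.

**Definition 3.1.** For $s\in\mathbb R^n$ and $\theta\in\mathbb R$, let
$$p^\theta_j:=\frac{\exp(e^\theta s_j)}{\sum_{j'}\exp(e^\theta s_{j'})}.$$

This is attention at temperature $e^{-\theta}$, or equivalently with weights $e^\theta W$.

### 3.1 Attention Sparsity

**Definition 3.2.** A probability vector $p$ is **$(\gamma,w)$-flat** if, for some $a\in\mathbb R$,
$$\sum_{j:\,p_j>e^{-a}}p_j\le\gamma\qquad\text{and}\qquad\sum_{j:\,p_j<e^{-a-w}}p_j\le\gamma .$$

Write $H_0(\theta)$ for the Shannon entropy of $p^\theta$. For $t>-1$ with $t\ne0$, let
$$H_t(\theta):=\frac{1+t}{t}\log\sum_j (p^\theta_j)^{1/(1+t)} .$$
This is the Rényi entropy of order $1/(1+t)$.

### 3.2 Sparse Attention and Approximation

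**Definition 3.3.** A **mask** is a nonempty set $S\subseteq[n]$. Its error is
$$\mathsf{err}(p,V,S):=\Big\|\frac{\sum_{j\in S}p_jV_j}{\sum_{j\in S}p_j}-\sum_{j=1}^np_jV_j\Big\|_\infty .$$

**Problem Definition I: Exceptional Temperatures.** Let $\mathsf{Bad}(k,\epsilon)$ be the set of $\theta\in\mathbb R$ at which every mask of size at most $k$ has error greater than $\epsilon$. How large can $|\mathsf{Bad}(k,\epsilon)|$ be?

**Problem Definition II: Stable Approximation.** We adapt Definition 3.5 of [DSXY24]. We measure the output, allow any mask, average over the temperature, and do not require monotone convergence.

**Definition 3.4.** Fix $\eta>0$ and let $\theta$ be uniform on $[0,\eta]$. A window strategy $f:\mathbb N^+\to\mathbb N^+$ is **stable** if
$$\sup_{d\le n}\ \sup_{s,V}\ \mathbb E_\theta\min_{|S|\le f(n)}\mathsf{err}(p^\theta,V,S)\longrightarrow0\qquad(n\to\infty).$$

Without the average, the sink example rules out every $f(n)\le n/10$.

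## 4 Theoretical Insight I: Attention Is Flat at Most Temperatures

**Theorem 4.1.** Let $s\in\mathbb R^n$, $\gamma\in(0,1)$, $\ell:=\log(1/\gamma)$ and $w>4\ell$. Put $t:=4\ell/w$ and
$$E(s):=\{\theta: H_t(\theta)-H_{-t}(\theta)>w/2\}.$$
Then $p^\theta$ is $(\gamma,w)$-flat for every $\theta\notin E(s)$, and
$$|E(s)|\le\frac{8\ell\log n}{w(w-4\ell)} .$$

*Proof sketch.* If the weight is spread over very different scales, a small drop in temperature removes a large amount of entropy. Over all temperatures together, only $\log n$ entropy can be removed. The full proof is in Appendix B.1.

**Discussion.** The proof also locates the window at which top-$k$ starts to capture the weight. For $\theta\notin E(s)$, the top $k$ keys have weight at least $1-\gamma$ if $k\ge e^{H_0+w}$. They have weight at most $2\gamma$ if $k\le\gamma e^{H_0-w}$. So this window is essentially the perplexity $e^{H_0}$, which can be as large as $n$. The next section removes the factor $e^{H_0}$.

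## 5 Theoretical Insight II: Every Head Is $n^{o(1)}$-Sparse at Most Temperatures

**Definition 5.1 (Thinned nucleus).** Sort the keys by decreasing weight. Let $T$ be the shortest prefix of weight at least $1-\gamma$. The **$(\gamma,k)$-thinned nucleus** is $T$ if $|T|\le k$, and a uniformly random $k$-subset of $T$ otherwise.

This rule does not look at the values.

**Theorem 5.2 (Main result).** Let $\epsilon\in(0,1)$ and
$$\ell:=\log\frac{10}\epsilon,\qquad w:=\log\frac{k\epsilon^2}{100\log(2d+2)},$$
and suppose $w>4\ell$. For every $s\in\mathbb R^n$ there is a set $E\subseteq\mathbb R$ with
$$|E|\le\frac{8\ell\log n}{w(w-4\ell)}$$
such that, for every $\theta\notin E$ and every $V$, the $(\epsilon/10,k)$-thinned nucleus has expected error at most $\epsilon$. In particular, $\mathsf{Bad}(k,\epsilon)\subseteq E$.

*Proof sketch.* Uniform thinning multiplies the numerator and denominator of the softmax by the same factor in expectation. On a flat row both concentrate. See Appendix B.2.

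Here are three instances of the bound.

- For $k=n^C$, fixed $\epsilon$ and $d\le n$, it is $O(1/\log n)$. This order is optimal for $\epsilon<1/6$. In the sink example, the sink has weight in $[1/3,2/3]$ on an interval of length $\Theta(1/\log n)$. There, any mask of at most $n/10$ keys has error at least $1/6$.
- For $k=n^C$, $\epsilon=n^{-c}$ with $c<C/6$, and $d\le n$, it is $\frac{8c}{(C-2c)(C-6c)}+o(1)$.
- If $\theta$ is uniform on any interval of length $\eta$, then $\theta\notin E$ with probability at least $1-\delta$ once
$$k\ \ge\ (10/\epsilon)^6\log(2d+2)\,\exp\sqrt{\frac{8\ell\log n}{\eta\delta}} .$$

The theorem makes no assumption on the scores, so it applies inside a network. Consider a transformer of depth $D$ whose values lie in $[-1,1]$. Multiply the scores in layer $l$ by $e^{\theta_l}$, where the $\theta_l$ are independent and uniform on $[0,\eta]$. Assume each exact layer is $\Lambda$-Lipschitz in its input, and its output is $\Lambda$-Lipschitz in the outputs of its heads. Here $\Lambda\ge2$ and all norms are entrywise maxima.

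**Corollary 5.3.** Fix $\eta>0$. Suppose $d\le n$ and $D\log\Lambda+\log(1/\epsilon)=o(\log n)$. There are masks for all layers, heads and positions that change the final output by at most $\epsilon$ at every position. Each mask has size $n^{o(1)}$ with probability $1-o(1)$, uniformly over networks and inputs.

The proof is in Appendix B.3. Causal attention is allowed.

## 6 Theoretical Insight III: The Threshold Is $\exp(\Theta(\sqrt{\log n}))$

**Theorem 6.1.** The following hold for self-attention instances with $V=X\in\{0,1\}^{n\times d}$ and $d\le\log n$, in every row simultaneously.

- **Part 1.** For all $K,\eta>0$ there is $\epsilon_0>0$ such that, for all large $n$, some instance has $[0,\eta]\subseteq\mathsf{Bad}(e^{K\sqrt{\log n}},\epsilon_0)$.
- **Part 2.** Suppose $\epsilon\to0$, $\log(1/\epsilon)=o(\log k)$ and $\log n\le k\le n^{o(1)}$. Then some instance has
$$|\mathsf{Bad}(k,\epsilon)|\ge(8-o(1))\frac{\log n\,\log(1/\epsilon)}{\log^2k}.$$

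In the range of Part 2, Theorem 5.2 gives the same expression as an upper bound, with $8+o(1)$.

*Proof sketch.* We arrange the keys in levels of geometrically growing size, so that the dominant level moves steadily with $\theta$. Several neighboring levels always carry noticeable weight. A mask must contain a key from the heaviest of these levels. It then needs very many keys from the lightest to balance that key. See Appendix C.

**Corollary 6.2.** For every fixed $\eta>0$, a window strategy $f$ is stable if and only if
$$\log f(n)/\sqrt{\log n}\to\infty .$$

*Proof.* Suppose $\omega:=\log f(n)/\sqrt L\to\infty$. Apply Theorem 5.2 with $\ell=\omega$. Then $w=(1-o(1))\log f(n)$ and $|E|=O(1/\omega)$. Errors never exceed $2$, so the average error is at most $10e^{-\omega}+2|E|/\eta\to0$. Otherwise $f(n)\le e^{K\sqrt L}$ for some $K$ and infinitely many $n$, and Part 1 applies. ∎

**Discussion.** Every $n^C$ is stable, and no power of $\log n$ is. Both predictions of [DSXY24] therefore hold for the output, once top-$k$ is replaced by the thinned nucleus and the temperature is averaged.

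## 7 Theoretical Insight IV: Independent Entries Suffice Exactly When $d=o(\log^2n)$

In this section the temperature is fixed at $\theta=0$ and the entries of $X$ are i.i.d. Call a density $\phi$ **regular** if it is even, continuously differentiable on $\mathbb R$, and
$$J:=\int_{\phi>0}\big(1+x\phi'(x)/\phi(x)\big)^2\phi(x)\,dx<\infty .$$
Examples are the Gaussian density and the density proportional to $(1-x^2)^2$ on $[-1,1]$.

**Theorem 7.1.**

- **Part 1.** Suppose the entries have a fixed regular density and $d=o(\log^2n)$. There are $\gamma=o(1)$ and $k=n^{o(1)}$ for which the $(\gamma,k)$-thinned nucleus of each row has expected error $o(1)$. This is uniform over all $W$, and over all $V\in[-1,1]^{n\times d}$ that are measurable functions of $X$.
- **Part 2.** Suppose the entries have a fixed symmetric law on $[-1,1]$ with variance $\sigma^2>0$, and $d\ge c\log^2n$ for a constant $c>0$. Let $W=\frac{\log n}{\sigma^2d}I$ and $V=X$, so that $\|W\|_F=O(1)$. There is $\epsilon_0>0$ such that, for $k=o(n)$ and large $n$, each row has probability at least $1/2$ of admitting no mask of size at most $k$ and error at most $\epsilon_0$.

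*Proof sketch.* The log-norm of a query fluctuates by about $d^{-1/2}$, and the exceptional set has measure about $1/\log n$. In low dimension the query therefore avoids that set. In high dimension the weights can be tuned so that each token is its own sink. See Appendix D.

## 8 Theoretical Insight V: Shared Masks Are Polynomially Large

Consider $G$ heads on the same $n$ tokens, each with its own scores and values, at a common $\theta$. Let $\mathsf{Bad}_G(k,\epsilon)$ be the set of $\theta$ at which no mask of size at most $k$ has error at most $\epsilon$ for all $G$ heads.

The union of the individual masks need not work. A key kept for one head can outweigh the whole thinned sample of another.

**Theorem 8.1.** Fix $G\ge2$ and $\tau\in(0,1/2)$.

- **Part 1.** If $d\le n$, $\epsilon\in(0,1)$ and $\log(1/\epsilon)=o(\log n)$, then every instance satisfies
$$|\mathsf{Bad}_G(n^{1-\tau},\epsilon)|\le\frac{2G\tau}{1-2\tau}+o(1).$$
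- **Part 2.** Some instances satisfy
$$|\mathsf{Bad}_G(n^{1-\tau},1/8)|\ge\max\{G-1,\,2G-4\}\,\tau-o(1).$$

*Proof sketch.* For Part 1, we keep each token with a probability determined by its largest weight in any head. This probability is constant on the range where each head's weight lies, and varies slowly elsewhere. For Part 2, a chain of heads forces one key, then a large part of a middle level, then a large part of the bottom level. See Appendix E.

**Discussion.** The two bounds have the same leading term $2G\tau$ as $G\to\infty$ and $\tau\to0$. The set found in Part 2 fills an interval up to measure $o(1)$. So let $\theta$ be uniform on an interval of length $\eta<1/2$. The best size that can be guaranteed with probability $1/2$ is $n^{1-\Theta(\eta/G)}$ for $G\ge2$, against $n^{o(1)}$ for $G=1$.

## 9 Conclusion and Future Discussion

At most temperatures, an attention row can be reproduced by $n^{o(1)}$ of its keys. Neither independent inputs nor small weights are needed.

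**Takeaway 1: A good mask need not capture the weight.** A diffuse row is usually reproduced by a uniform sample of its nucleus. Masks can only fail when weights of very different sizes matter at once.

**Takeaway 2: Sharing a mask can have a polynomial cost.** This happens even when each head separately needs very few keys.

**Future Direction 1: Trained models.** Our bounds are asymptotic and give no saving at present context lengths. Training could also drive heads towards exceptional temperatures. The gap $H_t-H_{-t}$ gives a direct way to measure whether it does.

**Future Direction 2: The exact shared exponent.** Theorem 8.1 leaves a constant factor open for small $G$.

# Appendix

## A Preliminary

Throughout the appendix, $M:=\gamma^{-2}\log(2d+2)$.

**Fact A.1.** Let $\gamma\le1/2$. Suppose each of $Y_0,\dots,Y_d$ is a sum of independent centered variables of absolute value at most $2/M$, with total variance at most $1/M$. Then
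$$\mathbb E\max_i|Y_i|\le\sqrt2\,\gamma+\tfrac23\gamma^2\le2\gamma .$$
The same holds for centered sums of samples drawn without replacement, if the hypotheses hold with replacement.

The first statement is Bernstein's bound with the maximal inequality [BLM13, Theorem 2.10 and Corollary 2.6]. It uses only moment generating functions, which do not increase when sampling without replacement [Hoe63, Theorem 4].

**Lemma A.2.** For $S\subseteq[n]$ and $c>0$, put $\xi_j:=p_j(c\mathbf 1_{j\in S}-1)$. Let $\Xi:=\max_v|\sum_j\xi_jv_j|$, where $v$ ranges over $\mathbf 1_n$ and the columns of $V$. If $\Xi<1$ then $S\neq\emptyset$. If $S\ne\emptyset$ then $\mathsf{err}(p,V,S)\le2\Xi$.

*Proof.* Let $Z:=c\sum_{j\in S}p_j$. Then $|Z-1|\le\Xi$, which gives the first claim. Let $\tilde o$ and $o$ be the sparse and exact outputs. We have $\|Z\tilde o-o\|_\infty\le\Xi$ and $\|\tilde o\|_\infty\le1$. Now use $\tilde o-o=(1-Z)\tilde o+(Z\tilde o-o)$. ∎

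## B Attention Sparsity

### B.1 Main Result 1: Proof of Theorem 4.1

Write $p=p^\theta$. For any $t>0$ and $b\in\mathbb R$,
$$\sum_{p_j<e^{-b}}p_j\le e^{-bt/(1+t)}\sum_jp_j^{1/(1+t)}=\exp\Big(\frac t{1+t}(H_t-b)\Big).\tag{1}$$
Similarly, for $t\in(0,1)$ and $a\in\mathbb R$,
$$\sum_{p_j>e^{-a}}p_j\le e^{at/(1-t)}\sum_jp_j^{1/(1-t)}=\exp\Big(\frac t{1-t}(a-H_{-t})\Big).$$

Take $t=4\ell/w$, $a:=H_{-t}-\ell(1-t)/t$ and $b:=H_t+\ell(1+t)/t$. Both tails are at most $\gamma$. Also,
$$b-a=H_t-H_{-t}+2\ell/t=H_t-H_{-t}+w/2 .$$
So $p^\theta$ is $(\gamma,w)$-flat for $\theta\notin E(s)$. Lemma B.1 and Markov's inequality give
$$|E(s)|\le\frac2w\cdot\frac{tL}{1-t}=\frac{8\ell L}{w(w-4\ell)} .\qquad∎$$

Lemma B.1 also gives $a\le H_0\le b$. At most $e^b$ keys have weight at least $e^{-b}$, and any $k$ keys have total weight at most $\gamma+ke^{-a}$. This proves the statement about top-$k$ in Section 4.

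### B.2 Main Result 2: Proof of Theorem 5.2

Take $\gamma=\epsilon/10$, so that $k=Me^w$. Let $E=E(s)$. For $\theta\notin E$, the vector $p^\theta$ is $(\gamma,w)$-flat by Theorem 4.1. Lemma B.2 bounds the expected error by $10\gamma=\epsilon$. ∎

### B.3 Proof of Corollary 5.3

Apply Theorem 5.2 with error $\epsilon':=\epsilon/(2\Lambda^D)$, so that $\ell=o(L)$. Take the least $k$ with $w\ge(\ell/L)^{1/4}L$. Then $k=n^{o(1)}$ and $|E|=O(\sqrt{\ell/L})=o(1)$. The bound also holds for rows with fewer than $n$ keys.

Build the masks layer by layer, using the scores and values of the masked run. If $\theta_l\notin E$ for a row, take the lexicographically first mask of size at most $k$ and error at most $\epsilon'$. Otherwise keep all its keys.

The unscaled scores in layer $l$ depend only on $\theta_1,\dots,\theta_{l-1}$. So the second case has probability at most $|E|/\eta=o(1)$. The distance $e_l$ between the masked and exact runs satisfies $e_0=0$ and $e_l\le\Lambda e_{l-1}+\Lambda\epsilon'$. Hence $e_D\le2\Lambda^D\epsilon'=\epsilon$. ∎

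### B.4 Integrating the Entropy Gap

**Lemma B.1.** For $t>0$ and $\nu\in(0,1)$, we have $H_t\ge H_0\ge H_{-\nu}$ and
$$\int_{\mathbb R}\big(H_t(\theta)-H_{-\nu}(\theta)\big)\,d\theta\le\Big(\frac t2+\frac{\nu}{2(1-\nu)}\Big)L .$$

*Proof.* The function $u\mapsto(1+u)\log\sum_j(p_j^\theta)^{1/(1+u)}$ vanishes at $u=0$. Its derivative is the Shannon entropy of the probability vector proportional to $(p_j^\theta)^{1/(1+u)}$. That vector is $p^{\theta-\log(1+u)}$. Thus, for all $u>-1$,
$$H_u(\theta)=\int_0^1H_0\big(\theta-\log(1+uz)\big)\,dz .\tag{2}$$

The derivative of $H_0$ is minus the variance of $e^\theta s_j$ under $p^\theta$. So $H_0$ is non-increasing with values in $[0,L]$, and the first claim follows from (2). For $\alpha,\beta\ge0$, Tonelli's theorem gives
$$\int_{\mathbb R}\big(H_0(\theta-\alpha)-H_0(\theta+\beta)\big)\,d\theta=(\alpha+\beta)\int_{\mathbb R}(-H_0')\le(\alpha+\beta)L .$$
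Apply this with $\alpha=\log(1+tz)\le tz$ and $\beta=-\log(1-\nu z)\le\nu z/(1-\nu)$. Then integrate over $z\in[0,1]$. ∎

### B.5 Thinning a Flat Row

**Lemma B.2.** Let $\gamma\le1/2$, let $p$ be $(\gamma,w)$-flat, and let $k\ge Me^w$. For every $V$, the $(\gamma,k)$-thinned nucleus has expected error at most $10\gamma$.

*Proof.* We use Lemma A.2. If $|T|\le k$, take $c=1$, which gives $\Xi\le\gamma$.

Otherwise take $c=|T|/k$, and let $a$ be as in Definition 3.2. The keys of weight at least $e^{-a-w}$ have total weight at least $1-\gamma$. Hence $|T|\le e^{a+w}$ and $c\le e^a/M$. Split the keys into three classes.

- Keys outside $T$ contribute at most $\gamma$ to $\Xi$.
- Keys in $T$ with $p_j>e^{-a}$ have $\mathbb E|\xi_j|\le2p_j$. They contribute at most $2\gamma$ in expectation.
- For the remaining keys, fix $v$ and put $y_j:=cp_jv_j\mathbf 1_{p_j\le e^{-a}}$ for $j\in T$. Their contribution is $\sum_{j\in S}y_j$ minus its mean. We have $|y_j|\le1/M$. With replacement, the variance is at most $c^{-1}\sum_{j\in T}y_j^2\le1/M$. By Fact A.1, the maximum over $v$ has expectation at most $2\gamma$.

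Thus $\mathbb E\,\Xi\le5\gamma$. ∎

## C Lower Bound on the Window Size

### C.1 The Staircase

Let $m\ge1$ be an integer with $\lambda:=L/m\ge2$, and let $\Delta>0$. Partition the keys into levels $A_0,\dots,A_m$. Take $|A_i|=\lceil e^{\lambda i}\rceil$ for $i<m$, and put the remaining keys in $A_m$. Then $|A_0|=1$, and every $|A_i|$ is within a factor $2$ of $e^{\lambda i}$.

Keys in level $i$ have score
$$s^{(i)}:=-\lambda\sum_{u=1}^ie^{u\Delta}.$$
For $u\in[m]$, let $X_{j,u}$ be $1$ if key $j$ has level at least $u$, and $0$ otherwise. Let column $m+1$ of $X$ be all ones, and take $V=X$. The score is linear in $X_j$. So a query that reads only the last column realizes these scores in every row.

A mask of error at most $\epsilon$ changes the weight of each set $A_u\cup\dots\cup A_m$ by at most $\epsilon$.

Call $x:=-\theta/\Delta$ the **position** of the head. Put $\mu_i:=\exp(\lambda i+e^\theta s^{(i)})$. The unnormalized weight of $A_i$ is within a factor $2$ of $\mu_i$, and
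$$\log(\mu_i/\mu_{i-1})=\lambda\big(1-e^{(i-x)\Delta}\big)\le\lambda\Delta(x-i).\tag{3}$$

### C.2 Main Result 3: Proof of Theorem 6.1

Both parts use Lemma C.1 below. In both, $\lambda\to\infty$, so $d=m+1\le L$ for large $n$.

**Part 1.** Take $m=\lceil\sqrt{2\eta L}\rceil$, a fixed integer $r>K\sqrt{2\eta}$, and $\epsilon_0=e^{-r(r+1)}/40$. Then $\lambda\sim\sqrt{L/(2\eta)}$, and the lemma applies for large $n$. Its lower bound on $|S|$ exceeds $e^{K\sqrt L}$. Its interval has length tending to $2\eta$. Rescaling the scores translates the interval so that it contains $[0,\eta]$.

**Part 2.** Fix $\zeta\in(0,1)$ and take
$$r=\big\lfloor(1-\zeta)\sqrt{2\log(1/\epsilon)}\big\rfloor,\qquad m=\Big\lfloor\frac{2rL}{(1+\zeta)\log k}\Big\rfloor .$$
Then $r\to\infty$, $r=o(m)$, $\lambda\sim(1+\zeta)\log k/(2r)$ and $r/\lambda\to0$. So the condition on $\epsilon$ in the lemma holds for large $n$. The lemma gives
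$$\log|S|\ge(1+\zeta-o(1))\log k>\log k$$
on an interval of length
$$(1-o(1))\frac L{\lambda^2}=(8-o(1))\Big(\frac{1-\zeta}{1+\zeta}\Big)^2\frac{L\log(1/\epsilon)}{\log^2k}.$$
Let $\zeta$ tend to $0$ sufficiently slowly. ∎

### C.3 Balancing Two Levels

**Lemma C.1.** Take the staircase with $\Delta=1/\lambda$. Let $1\le r\le m/2$ be an integer, and suppose
$$0<\epsilon\le\tfrac1{40}\exp\big(-e^{r/\lambda}\,r(r+1)/2\big).$$
At every position $x\in[r,m-r]$, every mask $S$ of error at most $\epsilon$ satisfies
$$|S|\ge\epsilon\exp\big(2r\lambda e^{-r/\lambda}\big).$$
These positions correspond to an interval of $\theta$ of length $(m-2r)/\lambda$.

*Proof.* By (3), $\mu_i$ increases up to $i_0:=\lfloor x\rfloor$ and then decreases. If $|i-x|\ge1$, then
$$|\log(\mu_i/\mu_{i-1})|\ge\lambda(1-e^{-1/\lambda})\ge3/4>\log2 .$$
Hence $\sum_i\mu_i\le5\mu_{i_0}$.

For $u\le r$, the $u$-th step away from $i_0$ in either direction lowers $\log\mu_i$ by at most $ue^{r/\lambda}$. Each of the two levels $A_{i_0\pm r}$ therefore has exact weight at least
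$$\frac{\mu_{i_0\pm r}}{4\sum_i\mu_i}\ge\frac1{20}\exp\big(-e^{r/\lambda}\,r(r+1)/2\big)\ge2\epsilon .$$
After masking, the levels at most $i_0-r$ still have total weight at least $\epsilon$. So do the levels at least $i_0+r$.

In particular, $S$ contains a key of level at most $i_0-r$. Its scaled score exceeds that of any key of level at least $i_0+r$ by at least
$$\sum_{i=i_0-r+1}^{i_0+r}\lambda e^{(i-x)/\lambda}\ge2r\lambda e^{-r/\lambda}.$$
Each of these lighter keys thus has masked weight at most $\exp(-2r\lambda e^{-r/\lambda})$. Their masked weights sum to at least $\epsilon$, which gives the bound. ∎

## D Independent Entries

### D.1 Main Result 4: Proof of Theorem 7.1

**Part 1.** Put $\rho:=\sqrt d/L$, $\ell:=\log(1/\rho)$ and $w:=\rho^{1/4}L$. Since $1/L\le\rho\to0$, we have $8\ell\le w\le L$ for large $n$. We show that row $i$ is $(2\rho,w)$-flat with probability $1-o(1)$.

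Condition on the tokens $X_j$ with $j\ne i$. For $x\in\mathbb R^d$ let $s(x):=(x^\top WX_j)_{j\ne i}$. Let $q(x)$ be its softmax and $Z(x)$ its normalizer. When $X_i=x$, the log-odds of the weight that token $i$ gives to itself are
$$\chi(x):=x^\top Wx-\log Z(x).$$
Let $\mathcal C$ be the cone of those $x$ for which $s(x)$ has at least $n/4$ nonnegative entries. Define the Borel sets
$$B_1:=\{x:0\in E(s(x))\},\qquad B_2:=\{x\in\mathcal C:|\chi(x)|\le\ell\},$$
where $E$ is the set of Theorem 4.1 with $\gamma=\rho$.

We bound the measure of $\theta$ for which a ray $e^\theta x$ lies in each set. For $B_1$ this is $|E(s(x))|\le16\ell L/w^2$.

For $B_2$, let $x\in\mathcal C$ and $y=e^\theta x$. Write $\mathrm{Ent}$ for Shannon entropy. Then
$$\frac{d}{d\theta}\chi(y)=2y^\top Wy-\sum_jq_j(y)s_j(y)=2\chi(y)+\log Z(y)+\mathrm{Ent}(q(y)).$$
On $\mathcal C$ we have $Z\ge n/4$. Whenever $\chi\ge-\ell$, the derivative is therefore at least $\log(n/4)-2\ell\ge L/2$, for large $n$. So once $\chi$ reaches $-\ell$ it keeps increasing at that rate. The ray lies in $B_2$ for a set of measure at most $4\ell/L\le4\ell L/w^2$.

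Lemma D.1 now gives
$$\Pr[X_i\in B_1\cup B_2]\le10\sqrt{Jd}\,\frac{\ell L}{w^2}=10\sqrt{J\rho}\,\log(1/\rho)=o(1).$$
Given $X_i$, the other scores are independent and symmetric. Hoeffding's inequality gives $\Pr[X_i\notin\mathcal C]\le e^{-\Omega(n)}$.

Suppose $X_i\in\mathcal C\setminus(B_1\cup B_2)$. If $\chi>\ell$, key $i$ has weight at least $1-\rho$. If $\chi<-\ell$, it has weight at most $\rho$, and the other weights are proportional to a $(\rho,w)$-flat vector. In both cases the row is $(2\rho,w)$-flat.

Apply Lemma B.2 conditionally on $X$, with $\gamma=2\rho$ and $k=\lceil Me^w\rceil=n^{o(1)}$. The expected error is at most $20\rho+o(1)$. None of these bounds depends on $W$ or $V$.

**Part 2.** Fix row $i$ and put $\kappa:=1/(c\sigma^4)$. The score $s_i=L\|X_i\|_2^2/(\sigma^2d)$ has mean $L$ and variance at most $\kappa$. Given $X_i$, the scores $s_j$ for $j\ne i$ are independent and symmetric. By Hoeffding's lemma they are sub-Gaussian with variance proxy $\kappa$.

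The inequalities of Chebyshev, Markov and Hoeffding show that, with probability at least $7/9-o(1)$,
$$|s_i-L|\le3\sqrt\kappa,\qquad\sum_{j\ne i}e^{2s_j}\le9e^{2\kappa}n,\qquad\max_{j\ne i}|s_j|\le2\sqrt{\kappa L},$$
and at least $n/4$ of the scores $s_j$ with $j\ne i$ are nonnegative. Assume these events hold.

Then $n/4\le\sum_{j\ne i}e^{s_j}\le3e^\kappa n$. So the exact weight of key $i$ lies in $[c_1,1-c_1]$ for a constant $c_1>0$. If $|S|\le k$, Cauchy–Schwarz gives
$$\sum_{j\in S\setminus\{i\}}e^{s_j}\le3e^\kappa\sqrt{kn}=o(n).$$
So the masked weight of key $i$ is either $0$ or $1-o(1)$.

Consider the linear functional $\pi(y):=\langle X_i,y\rangle/(\sigma^2d)$. It satisfies $|\pi(y)|\le\|y\|_\infty/\sigma^2$. Also $\pi(X_j)=s_j/L=\mathbf 1_{j=i}+o(1)$, uniformly in $j$. Applied to either output, $\pi$ thus returns the weight of key $i$ up to $o(1)$. The error is at least $\sigma^2(c_1-o(1))$. Take $\epsilon_0=\sigma^2c_1/2$. ∎

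### D.2 Anti-concentration Along Rays

**Lemma D.1.** Let $Y\in\mathbb R^d$ have i.i.d. coordinates with a regular density $\phi$. Let $B$ be a Borel set with $|\{\theta:e^\theta x\in B\}|\le\beta$ for every $x\ne0$. Then $\Pr[Y\in B]\le\frac\beta2\sqrt{Jd}$.

*Proof.* Let $P$ be the density of $Y$. In the coordinates $x=e^\theta\omega$ with $\|\omega\|_2=1$, the density becomes $g_\omega(\theta):=e^{d\theta}P(e^\theta\omega)$. For almost every $\omega$ this function is integrable, so $\sup g_\omega\le\frac12\int|g_\omega'|$.

Put $\psi(x):=1+x\phi'(x)/\phi(x)$. Since $\nabla P=0$ wherever $P=0$,
$$\Pr[Y\in B]\le\frac\beta2\iint|g'_\omega|\,d\theta\,d\omega=\frac\beta2\int\big|d\cdot P+\langle x,\nabla P\rangle\big|\,dx=\frac\beta2\,\mathbb E\Big|\sum_{u=1}^d\psi(Y_u)\Big| .$$

The function $(x\phi)'=\psi\phi$ is integrable, so $x\phi(x)$ has limits at $\pm\infty$. These limits are zero because $\phi$ is integrable. Hence the $\psi(Y_u)$ are independent with mean $0$ and variance $J$. Cauchy–Schwarz finishes the proof. ∎

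## E Shared Masks

### E.1 Main Result 5: Proof of Theorem 8.1, Part 1

Put $\gamma:=\epsilon/(36G)$, $\ell:=\log(1/\gamma)=o(L)$, $\nu:=2\tau$ and $t:=\sqrt{\ell/L}$. Fix $\theta$. A superscript $h$ denotes the head. Define
$$a_h:=H^h_{-\nu}-\log G-\ell/\nu,\qquad b_h:=H^h_t+\ell(1+t)/t,$$
$$F:=[0,\log M]\cup\bigcup_h[a_h,b_h],\qquad\Phi(u):=\nu\,\big|[0,u]\setminus F\big|\quad(u\ge0).$$
Let $u_j:=-\log\max_hp^h_j$, so that $\sum_je^{-u_j}\le G$. Include each key $j$ in $S$ independently, with probability $\rho_j:=e^{-\Phi(u_j)}$.

**Error.** For head $h$, use Lemma A.2 with $c:=e^{\Phi(b_h)}$, and call the resulting quantity $\Xi_h$. Split the keys into three classes.

- If $u_j>b_h$, then $p^h_j<e^{-b_h}$ and $c\rho_j\le1$. So $\mathbb E|\xi_j|\le2p_j^h$. By (1), these keys contribute at most $2\gamma$ in expectation.

- If $u_j<a_h$, then $c\rho_j\le e^{\nu(a_h-u_j)}$. So $\mathbb E|\xi_j|\le2p_j^he^{\nu(a_h-u_j)}$. Hölder's inequality gives
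$$\sum_jp^h_je^{-\nu u_j}\le\|p^h\|_{1/(1-\nu)}\,G^\nu=e^{-\nu H^h_{-\nu}}G^\nu .$$
By the choice of $a_h$, these keys also contribute at most $2\gamma$.

- If $a_h\le u_j\le b_h$, then $c\rho_j=1$, so the $\xi_j$ are independent and centered. They vanish when $u_j\le\log M$. Otherwise $cp_j^h\le e^{\Phi(u_j)-u_j}\le1/M$, so $|\xi_j|\le1/M$ and $\mathrm{Var}(\xi_j)\le p_j^h/M$. By Fact A.1, these keys contribute at most $2\gamma$.

Thus $\mathbb E\sum_h\Xi_h\le6G\gamma=\epsilon/6$. With probability at least $2/3$, every $\Xi_h$ is at most $\epsilon/2$. Then $S$ is nonempty and has error at most $\epsilon$ for all heads.

**Size.** We have $\Phi(u)\ge\nu(u-|F|)$. By Hölder's inequality,
$$\mathbb E|S|\le e^{\nu|F|}\sum_je^{-\nu u_j}\le e^{\nu|F|}G^\nu n^{1-\nu}.$$
With probability at least $2/3$, $|S|$ is at most three times this bound. So an accurate shared mask of size at most $n^{1-\tau}$ exists whenever $|F|\le L/2-\log G-(\log3)/\nu$.

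Uniformly in $\theta$ and the instance,
$$|F|\le\sum_h\big(H^h_t-H^h_{-\nu}\big)+o(L).$$
By Lemma B.1 and Markov's inequality, the condition on $|F|$ fails on a set of measure at most
$$\frac{GL\big(\frac t2+\frac\nu{2(1-\nu)}\big)}{L/2-o(L)}=\frac{2G\tau}{1-2\tau}+o(1).\qquad∎$$

### E.2 Main Result 6: Proof of Theorem 8.1, Part 2

Fix $m\ge1$, and take the staircase with $\Delta:=2\tau/(m+1)$. For $h=0,\dots,G-1$, head $h$ uses its scores multiplied by $e^{hm\Delta}$. At $\theta=-y\Delta$, the heads have positions $y,\ y-m,\ \dots,\ y-(G-1)m$.

Fix a non-integer $y\in(m,(G-1)m+1)$. Let $S$ have error at most $1/8$ for every head, and put $r_i:=|S\cap A_i|/|A_i|$.

Consider a head at position $z$, and let $i$ be $\lfloor z\rfloor$ clipped to $[0,m]$. Since $\lambda\to\infty$, (3) shows that $A_i$ has exact weight $1-o(1)$. Its masked weight is then at least $1/2$ for large $n$. So $r_i>0$, and for every level $i'$,
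$$r_i\mu_i\ge\tfrac14\,r_{i'}\mu_{i'},\tag{4}$$
where $\mu$ is evaluated at position $z$.

Exactly one head has position $x\in(1,m+1)$. Put $i:=\lfloor x\rfloor$.

- There is a head at position $x-m<1$. It forces $r_0>0$. Since $|A_0|=1$, this means $r_0=1$.
- By (3) and (4), the head at position $x$ forces
$$r_i\ge\tfrac14\exp\Big(-\lambda\Delta\sum_{u=1}^i(x-u)\Big).$$
- If $i<m$, there is a head at position $x+m$. It forces
$$r_m\ge\tfrac14\,r_i\exp\Big(-\lambda\Delta\sum_{u=i+1}^m(x+m-u)\Big).$$

Together, the terms of the two sums are $x-i,\ x-i+1,\ \dots,\ x-i+m-1$. Their total is a constant strictly smaller than $m(m+1)/2$. Since $\lambda\Delta\,m(m+1)/2=\tau L$, for large $n$ we obtain
$$|S|\ge r_m\,n/2>n^{1-\tau}.$$

This holds for almost every $y$ in an interval of length $(G-2)m+1$. By Fatou's lemma,
$$\liminf_{n\to\infty}|\mathsf{Bad}_G(n^{1-\tau},1/8)|\ge2\tau\,\frac{(G-2)m+1}{m+1}.$$
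Taking $m=1$ gives $(G-1)\tau$. Letting $m$ grow sufficiently slowly gives $(2G-4)\tau$. ∎
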